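# Extremal basis probes for inferring low-energy states of isotropic random Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

Among unions of $d+1$ bases, a complete system of mutually unbiased bases (MUBs) is the most likely to contain an extreme expectation value of an isotropic Gaussian Hamiltonian. We ask which bases are best when the final state is inferred from all the observed values and need not be one of the probes. For exact data from $3\le m\le d+1$ bases fixed in advance, we determine the optimal expected fraction of the ground-state energy as $d\to\infty$, uniformly in $m$. The fraction tends to $1/2$ when $m=o(d)$, and it has a transition at $m/d\approx0.4714$. Reading rows of the Hamiltonian is optimal below the transition, and reading a principal block is optimal above it. To leading order, equally many general linear measurements do no better, and MUBs are a worst choice among unions without redundant data. With fixed Gaussian noise of variance $\eta^2>0$ and $(\log d)^3\ll m\ll d$, the optimum exceeds the MUB value by the asymptotic factor $\sqrt{1+\eta^{-2}}$.

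## 1. Introduction

Orthonormal bases of $\mathbb C^d$ are called mutually unbiased when every transition probability between two of them equals $1/d$. At most $d+1$ such bases exist, and this number is reached when $d$ is a prime power. Complete systems are optimal for state determination [1, 2], and their states have been used to probe Hamiltonians before variational optimization [3].

Semre and Frankel [4] gave this use of MUBs an exact foundation. Using a Gaussian correlation inequality [5], they proved that a complete system stochastically maximizes $\max_{\psi\in\mathcal S}\langle\psi|H|\psi\rangle$ among unions $\mathcal S$ of $d+1$ bases, for isotropic Gaussian $H$. Related comparisons for a single regular simplex were obtained in [6, 7].

These results concern the best sampled value. Its expectation is $O(\sqrt{\log d})$, whereas the extreme eigenvalues of $H$ are close to $\pm2\sqrt d$. An observer who has recorded all the values can also prepare a state that was never probed. Which bases should this observer choose?

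Let $\widehat H$ be the conditional expectation of $H$ given the data. The best output is a top eigenvector of $\widehat H$, and its expected energy is the *inferred maximum*

$$
\Lambda_\eta(\mathcal S)=\mathbb E\,\lambda_{\max}(\widehat H). \tag{1}
$$

Here $\eta\ge0$ is the standard deviation of the noise on each value. The symmetry $H\mapsto-H$ turns every statement about maxima into one about low energies. We write $\Lambda^*_\eta(d,m)$ for the supremum over unions of $m$ bases chosen before any data are seen.

Such a union determines at most the fraction

$$
\alpha=\frac{m(d-1)+1}{d^2} \tag{2}
$$

of the real parameters of $H$. We call it *nonredundant* if it attains this bound. Define

$$
g(\beta)=\frac12\inf_{x>0}\,(1+x)\sqrt{1-\beta+\frac\beta x},
\qquad
f(\alpha)=\max\Big\{g\big(1-\sqrt{1-\alpha}\big),\ \alpha^{1/4}\Big\}. \tag{3}
$$

Theorem 9 states that, uniformly for $3\le m\le d+1$ as $d\to\infty$,

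$$
\frac{\Lambda_0^*(d,m)}{2\sqrt d}=f(\alpha)+o(1),
\qquad
\frac{\Lambda_0(\mathcal M)}{2\sqrt d}=\sqrt\alpha+o(1), \tag{4}
$$

where $\mathcal M$ is any union of $m$ MUBs. No nonredundant union falls below the second value by more than $o(1)$. Since $f(0)=1/2$, three well-chosen bases do as well as about $d/4$ unbiased ones. The two terms in $f$ cross at $\alpha_*\approx0.4714$.

The gap does not depend on exact data. For $m/d$ tending to a positive limit, $f$ is approached at small noise levels that do not depend on $d$. For every fixed $\eta>0$ and $(\log d)^3\ll m\ll d$, Theorem 12 gives

$$
\Lambda_\eta^*(d,m)\sim\frac{2\sqrt m}{\eta},
\qquad
\Lambda_\eta(\mathcal M)\sim\frac{2\sqrt m}{\sqrt{1+\eta^2}}. \tag{5}
$$

The proofs start from the intrinsic-freeness estimates of [8, 9] and Lehner's formula [10], which evaluate the spectral edge for a given covariance. Our task is to optimize the covariance. The upper bound follows the reductions

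$$
\text{covariance}\longrightarrow\text{staircase pattern}\longrightarrow\text{Lipschitz path}\longrightarrow\text{path with one turn}.
$$

The two paths with one turn represent a set of rows and a principal block. We then approximate each pattern by orthonormal bases, wasting a vanishing fraction of the $d^2$ parameters.

The two patterns are the quasi-star and quasi-clique of Ahlswede and Katona [11]. The closest extremal problem known to us concerns the largest root of the matching polynomial. Csikvári [12] reduced it to threshold graphs, and Wan and Wang [13] found the maximizers when only the number of edges is prescribed. Here the dimension is prescribed as well, and entries may be correlated.

Reading selected matrix entries with a few bases is an idea from pure-state and low-rank tomography [15, 16]. Query lower bounds for eigenvector problems [17, 18] determine orders of magnitude for the number of queries or rounds. We know of no earlier determination of the optimal constants in Eqs. (4) and (5).

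Section 2 sets up the posterior Gaussian matrix. Section 3 solves the covariance problem, and Section 4 realizes its solution by bases. Section 5 treats noise, and Section 6 compares inference with other probing criteria. Elementary properties of $f$ are collected in the appendix.

## 2. Basis probes and the induced Gaussian matrix

### 2.1 The posterior mean

Let $d\ge2$, and let $\mathfrak h(d)$ be the real space of Hermitian matrices with inner product $\operatorname{Tr}(AB)$. We take $H$ standard Gaussian in $\mathfrak h(d)$, so that $\mathbb E|H_{ij}|^2=1$. For a labeled union $\mathcal S=(\mathcal B_1,\dots,\mathcal B_m)$ the data are

$$
Y_\psi=\operatorname{Tr}(HP_\psi)+\eta\,\xi_\psi,\qquad P_\psi=|\psi\rangle\langle\psi|,\quad\psi\in\mathcal S,
$$

where the $\xi_\psi$ are standard normal variables, independent of each other and of $H$.

Let $\Pi_a$ project onto the matrices diagonal in $\mathcal B_a$. The frame operator is

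$$
\mathcal F(A)=\sum_{\psi\in\mathcal S}\operatorname{Tr}(AP_\psi)P_\psi=\sum_{a=1}^m\Pi_a(A).
$$

Its range $V(\mathcal S)$ has dimension at most $m(d-1)+1$, with equality exactly for nonredundant unions. Let $\Pi_a^0$ project onto the traceless matrices diagonal in $\mathcal B_a$. For MUBs these projections are mutually orthogonal, so MUB unions are nonredundant.

By Gaussian regression, $\widehat H$ is centered Gaussian with covariance

$$
\Gamma_\eta(\mathcal S)=\mathcal F(\mathcal F+\eta^2)^{-1}\quad(\eta>0),
\qquad
\Gamma_0(\mathcal S)=\Pi_{V(\mathcal S)}=\lim_{\eta\to0}\Gamma_\eta(\mathcal S). \tag{6}
$$

Any state $\varphi$ computed from the data satisfies $\mathbb E\langle\varphi|H|\varphi\rangle=\mathbb E\langle\varphi|\widehat H|\varphi\rangle$, which justifies Eq. (1).

The identity matrix is an eigenvector of $\mathcal F$. The traceless convention of [4] therefore only removes a centered multiple of $I$ from $\widehat H$, and it gives the same value of $\Lambda_\eta$.

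### 2.2 The free spectral edge

For a covariance $\Gamma\succeq0$ on $\mathfrak h(d)$, let $X\sim N(0,\Gamma)$ and put

$$
L(\Gamma)=\mathbb E\lambda_{\max}(X),\qquad
\Phi_\Gamma(Z)=\mathbb E[XZX],\qquad
\lambda(\Gamma)=\inf_{Z\succ0}\lambda_{\max}\big(Z^{-1}+\Phi_\Gamma(Z)\big).
$$

The function $L$ is continuous, and it is increasing in $\Gamma$ by Jensen's inequality. In particular, adding bases or lowering the noise cannot decrease $\Lambda_\eta$. The map $\Phi_\Gamma$ depends linearly on $\Gamma$ and preserves positivity. Hence $\lambda$ is increasing and $\lambda(c\Gamma)=\sqrt c\,\lambda(\Gamma)$.

Throughout, $C$ denotes an absolute constant and

$$
\delta_d=d^{-1/4}(\log d)^{3/4}.
$$

**Proposition 1** (Intrinsic freeness [9, Theorem 1.1 and Eq. (1.6)]). *If $0\preceq\Gamma\preceq\mathrm{Id}$, then*

$$
|L(\Gamma)-\lambda(\Gamma)|\le C\,\|\Phi_\Gamma(I)\|^{1/4}(\log d)^{3/4}\le C\sqrt d\,\delta_d .
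$$

The cited bound contains a further factor $\|\Gamma\|^{1/4}\le1$. The second inequality uses $\Phi_\Gamma(I)\preceq\mathbb EH^2=dI$.

The lower bound in the next lemma is a matrix analogue of Hoory's bound for universal covers of graphs [14].

**Lemma 2** (Balanced covariances minimize the edge). *For every $\Gamma\succeq0$,*

$$
2\sqrt{\operatorname{Tr}\Gamma/d}\ \le\ \lambda(\Gamma)\ \le\ 2\|\Phi_\Gamma(I)\|^{1/2}.
$$

*Both are equalities if $\Phi_\Gamma(I)$ is a multiple of $I$.*

*Proof.* Scalar matrices $Z$ give the upper bound. For the lower bound, let $Z$ have eigenvalues $z_i$, and put $\mu=\lambda_{\max}(Z^{-1}+\Phi_\Gamma(Z))$. In an eigenbasis of $Z$, set $s_{ij}=\mathbb E|X_{ij}|^2$. This array is symmetric and has total sum $\operatorname{Tr}\Gamma$. Taking the trace against $Z^{-1}$ gives

$$
\mu\sum_i z_i^{-1}\ \ge\ \sum_i z_i^{-2}+\sum_{i,j}s_{ij}\frac{z_j}{z_i}
\ \ge\ \frac1d\Big(\sum_i z_i^{-1}\Big)^2+\operatorname{Tr}\Gamma .
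$$

The arithmetic–geometric mean inequality now gives the bound. The last assertion follows from $\operatorname{Tr}\Phi_\Gamma(I)=\operatorname{Tr}\Gamma$. ∎

Since $\Phi_{\Pi_a^0}(I)=(1-1/d)I$, a union of $m$ MUBs has

$$
\Phi_{\Gamma_\eta(\mathcal M)}(I)=\left[\frac{m(1-1/d)}{1+\eta^2}+\frac{m}{d(m+\eta^2)}\right]I . \tag{7}
$$

### 2.3 Coordinate patterns

For a symmetric set $\mathcal D\subseteq[d]^2$, let $\Pi_{\mathcal D}$ project onto the Hermitian matrices supported on $\mathcal D$. For a symmetric nonnegative array $s$ and a probability vector $\rho$, put

$$
J(s,\rho)=2\sum_i\sqrt{\rho_i(s\rho)_i}
=\inf_{z>0}\Big[\sum_i\frac{\rho_i}{z_i}+\sum_{i,j}s_{ij}\rho_iz_j\Big]. \tag{8}
$$

This dual expression is used in [8] for matrices with independent entries.

**Lemma 3** (Blocks and rows). *For every $\rho$, one has $\lambda(\Pi_{\mathcal D})\ge J(\mathbf 1_{\mathcal D},\rho)$. In particular, $\lambda(\Pi_{[k]^2})\ge2\sqrt k$. If $\mathcal D=\{(i,j):\min(i,j)\le h\}$ with $1\le h<d$, then $\lambda(\Pi_{\mathcal D})\ge2\sqrt d\,g(h/d)$.*

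*Proof.* Fix $Z\succ0$ and let $\mu=\lambda_{\max}(Z^{-1}+\Phi_{\Pi_{\mathcal D}}(Z))$. Reading diagonal entries and using $(Z^{-1})_{ii}\ge1/Z_{ii}$, we obtain

$$
\mu\ge\frac1{Z_{ii}}+\sum_{j:(i,j)\in\mathcal D}Z_{jj}.
$$

Averaging with weights $\rho_i$ proves the first claim. The uniform vector on $[k]$ gives the second.

For the row pattern, let $z_1$ and $z_2$ be the averages of $Z_{ii}$ over $i\le h$ and $i>h$. Convexity gives

$$
\mu\ge z_1^{-1}+hz_1+(d-h)z_2,\qquad \mu\ge z_2^{-1}+hz_1 .
$$

Decrease $z_2$ until the second inequality is an equality. The first remains valid. With $x=hz_1z_2$ we have $z_2=(1+x)/\mu$, and the first inequality becomes $\mu^2\ge(1+x)^2(d-h+h/x)$. ∎

## 3. Extremal covariances of prescribed trace

### 3.1 Convex order for Lipschitz paths

For $c\in[0,1]$, let $T_c(\tau)=c-|\tau-c|$ on $[0,1]$. Its integral is $\frac12-(1-c)^2$.

**Lemma 4** (One turn suffices). *Let $\omega:[0,1]\to\mathbb R$ be $1$-Lipschitz, with $\omega(0)=0$ and $\int_0^1\omega=\frac12-\alpha$. Put $\beta=1-\sqrt{1-\alpha}$ and $c=1-\sqrt\alpha$. Then*

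$$
\int_0^1\phi(\omega)\le\int_0^1\phi(\omega_*)\qquad\text{for every convex }\phi:\mathbb R\to\mathbb R, \tag{9}
$$

*either with $\omega_*=-T_\beta$, or with $\omega_*=T_c$ and $c\le\frac12$. In particular, $\min\omega\ge\min\omega_*$.*

*Proof.* Let $[y_-,y_+]$ be the range of $\omega$. Suppose first that $\omega$ attains its maximum no later than some time at which it attains its minimum. The path then travels from $0$ to $y_+$, and afterwards from $y_+$ to $y_-$.

Put $F(y)=|\{\omega\le y\}|$, and let $\nu(y)=1$ for $y<0$ and $\nu(y)=2$ for $y\ge0$. The Lipschitz condition gives

$$
F(y')-F(y)\ge\int_y^{y'}\nu\qquad(y_-\le y\le y'\le y_+).
$$

Hence $\int\omega\le\int_0^{y_+}(1-2y)\,dy\le\frac14$, so $c\le\frac12$. For such $c$, the distribution function $F_*$ of $T_c$ has density $\nu$ on $[2c-1,c]$ and zero elsewhere.

It follows that $F-F_*$ is nonpositive below $y_-$, nondecreasing on $[y_-,y_+]$, and nonnegative from $y_+$ on. It is therefore nonpositive to the left of some $y_0$ and nonnegative to its right. Its integral vanishes because the two means agree. As in the cut criterion of [19],

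$$
\int_0^1\phi(T_c)-\int_0^1\phi(\omega)=\int_{\mathbb R}\big(\phi'(y)-\phi'(y_0)\big)\big(F(y)-F_*(y)\big)\,dy\ge0,
$$

where $\phi'$ is the right derivative.

In the remaining case, the same argument applies to $-\omega$. Its integral equals that of $T_\beta$, which gives Eq. (9) with $\omega_*=-T_\beta$. The last assertion follows by taking $\phi(y)=(\min\omega_*-y)_+$. ∎

### 3.2 Staircase patterns

A symmetric set $\mathcal D\subseteq[d]^2$ is a *staircase* if it is closed under decreasing either index.

**Lemma 5** (Certificate for a staircase). *For every nonempty staircase $\mathcal D$ there are $z_1\ge\dots\ge z_d>0$ such that*

$$
\frac1{z_i}+\sum_{j:(i,j)\in\mathcal D}z_j\le2\sqrt d\,f\big(|\mathcal D|/d^2\big)\qquad\text{for all }i.
$$

*Proof.* Remove the indices one at a time. When the interval $[i,j]$ remains, remove $i$ and call it *full* if $(i,j)\in\mathcal D$. Otherwise remove $j$ and call it *empty*. A pair of indices, possibly equal, then lies in $\mathcal D$ exactly when the one removed first is full.

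Assign to the indices consecutive subintervals of $[0,1]$ of length $1/d$, in order of removal. Let $\omega(0)=0$, with slope $-1$ on full intervals and $+1$ on empty ones. Then

$$
\alpha:=\frac{|\mathcal D|}{d^2}=\int_0^1(1-\tau)(1-\omega'(\tau))\,d\tau=\frac12-\int_0^1\omega .
$$

For $u>-\min\omega$, define positive functions $a,b$ by

$$
a(\tau)b(\tau)=u+\omega(\tau),\qquad
\frac{a(\tau)}{b(\tau)}=\exp\int_\tau^1\frac1{u+\omega}.
$$

Thus $a(1)=b(1)$, and $\mu:=a(0)$ satisfies

$$
\mu^2=u\exp\int_0^1\frac1{u+\omega}. \tag{10}
$$

Logarithmic differentiation shows that $(a',b')=(-1/b,0)$ on full intervals and $(a',b')=(0,1/a)$ on empty intervals. Hence $\zeta=b'-a'$ is positive and constant on each interval, and

$$
\int_{[0,\tau]\cap\mathrm{full}}\zeta=\mu-a(\tau),\qquad\int_\tau^1\zeta=a(\tau)-b(\tau).
$$

Let $z_i$ be the value of $\zeta/\sqrt d$ on the interval of $i$, and take $\tau$ inside that interval. If $i$ is empty, its neighbors are the earlier full indices. Their $z$-values sum to $\sqrt d\,(\mu-a(\tau))$, while $1/z_i=\sqrt d\,a(\tau)$. If $i$ is full, its neighbors also include itself and all later indices. Their values sum to $\sqrt d\,(\mu-b(\tau))$, while $1/z_i=\sqrt d\,b(\tau)$. In both cases,

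$$
\frac1{z_i}+\sum_{j:(i,j)\in\mathcal D}z_j=\mu\sqrt d .
$$

The sum is nonincreasing in the original index $i$, so $z_i$ is nonincreasing too.

It remains to choose $u$. By Lemma 4, every $u>-\min\omega_*$ is admissible, and replacing $\omega$ by $\omega_*$ can only increase Eq. (10). If $\omega_*=-T_\beta$, take $u=\beta+\beta/x$. Then

$$
\mu^2\le\frac{u^2(u+1-2\beta)}{(u-\beta)^2}=(1+x)^2\Big(1-\beta+\frac\beta x\Big).
$$

Since $\beta>0$, the infimum over $x>0$ is attained, and it gives $\mu\le2g(\beta)$.

If $\omega_*=T_c$ with $c\le\frac12$, take $u=2-3c$. This exceeds $-\min T_c=1-2c$, and

$$
\mu^2\le\frac{(u+c)^2}{u+2c-1}=4(1-c)=4\sqrt\alpha .
$$

In either case $\mu\le2f(\alpha)$. ∎

### 3.3 From arbitrary covariances to staircases

**Proposition 6** (Largest free edge). *If $0\preceq\Gamma\preceq\mathrm{Id}$ and $\operatorname{Tr}\Gamma=\alpha d^2$, then $\lambda(\Gamma)\le2\sqrt d\,f(\alpha)$.*

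*Proof.* We may assume $\alpha>0$. The function $\operatorname{Tr}\varrho(Z^{-1}+\Phi_\Gamma(Z))$ is convex in $Z$ and affine in the density matrix $\varrho$. Sion's minimax theorem [20] gives

$$
\lambda(\Gamma)=\max_\varrho\inf_{Z\succ0}\operatorname{Tr}\varrho\big(Z^{-1}+\Phi_\Gamma(Z)\big).
$$

Let $\rho$ be the spectrum of a maximizer, and restrict $Z$ to be diagonal in a corresponding eigenbasis. By Eq. (8),

$$
\lambda(\Gamma)\le J(s,\rho),\qquad s_{ij}=\mathbb E|X_{ij}|^2 .
$$

The array $s$ belongs to the set $\mathcal A$ of symmetric arrays with entries in $[0,1]$ and total sum $\alpha d^2$. We bound $J$ on this set. By relabeling and continuity, it suffices to treat $\rho_1>\dots>\rho_d>0$.

For each nonempty staircase choose a vector $z^{\mathcal D}$ from Lemma 5. Let $\mathcal Z$ be the convex hull of these finitely many vectors. The function

$$
G(s,z)=\sum_i\frac{\rho_i}{z_i}+\sum_{i,j}s_{ij}\rho_iz_j
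$$

is affine in $s$ and convex in $z$. It therefore has a saddle point $(s^*,z^*)$ on $\mathcal A\times\mathcal Z$.

Since $z^*$ is positive and nonincreasing, the weights $w_{ij}=\rho_iz_j^*+\rho_jz_i^*$ decrease strictly in each index. The array $s^*$ maximizes $\sum s_{ij}w_{ij}$ over $\mathcal A$. Hence there is a threshold $w_0$ such that $s^*_{ij}=1$ when $w_{ij}>w_0$ and $s^*_{ij}=0$ when $w_{ij}<w_0$.

The set $\mathcal D=\{(i,j):w_{ij}\ge w_0\}$ is a nonempty staircase. Each row has at most one weight equal to $w_0$, so $|\mathcal D|\le\alpha d^2+d$. Using the saddle property and $s^*\le\mathbf 1_{\mathcal D}$, we obtain

$$
J(s,\rho)\le G(s,z^*)\le G(s^*,z^{\mathcal D})\le G(\mathbf 1_{\mathcal D},z^{\mathcal D})
\le2\sqrt d\,f\big(\min\{1,\alpha+1/d\}\big).
$$

Finally, replace each index by $q$ copies of weight $\rho_i/q$, repeating the entries of $s$. This preserves $\alpha$ and multiplies both $J$ and $\sqrt d$ by $\sqrt q$. The term $1/d$ becomes $1/(qd)$. Letting $q\to\infty$ and using the continuity of $f$ completes the proof. ∎

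## 4. Extremal unions of orthonormal bases

Proposition 6 ignores the requirement that the probes form bases. We now show that this requirement costs nothing to leading order.

Call a subspace $E\subseteq\mathfrak h(d)$ *$m$-accessible* if some sequence of unions $\mathcal S_n$ of $m$ bases satisfies $\operatorname{dist}(A,V(\mathcal S_n))\to0$ for all $A\in E$. It suffices to check a spanning set. Any subsequential limit of $\Pi_{V(\mathcal S_n)}$ then dominates $\Pi_E$, so

$$
\Lambda_0^*(d,m)\ge L(\Pi_E). \tag{11}
$$

### 4.1 Rows from first-order rotations

**Lemma 7** (Reading rows). *Let $k\ge2$ and $0\le b\le k$. Let $E(k,b)\subseteq\mathfrak h(k)$ consist of the matrices whose last $b\times b$ principal block is diagonal. This space is $m$-accessible in $\mathbb C^k$ if*

$$
m-1\ge k-\frac{b(b-1)}{k-1}. \tag{12}
$$

*In particular, this holds if $mk+b^2\ge k^2+2k$, or if $b=k-1$ and $m\ge3$.*

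*Proof.* Put $h=k-b$. For every pair $j<l$ with $j\le h$, draw two parallel edges, labeled $\theta=1$ and $\theta=\mathrm i$. Associate to such an edge $e$ the matrix

$$
A_e=\theta|l\rangle\langle j|+\bar\theta|j\rangle\langle l|.
$$

These matrices and the diagonal matrices span $E(k,b)$.

By Nash-Williams' theorem [21], a loopless multigraph splits into $q$ forests if every set of $n\ge2$ vertices spans at most $q(n-1)$ edges. A set of $n$ vertices containing $h'$ of the first $h$ indices spans $h'(2n-h'-1)$ edges, and

$$
\frac{h'(2n-h'-1)}{n-1}=2h'-\frac{h'(h'-1)}{n-1}\le2h-\frac{h(h-1)}{k-1}=k-\frac{b(b-1)}{k-1}.
$$

Thus $m-1$ forests suffice.

Use the coordinate basis as the first probe. For each forest, also use its image under $e^{\epsilon K}$, where $K$ is the sum of $\theta|l\rangle\langle j|-\bar\theta|j\rangle\langle l|$ over the edges of that forest. With $P_j=|j\rangle\langle j|$,

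$$
\epsilon^{-1}\big(e^{\epsilon K}P_je^{-\epsilon K}-P_j\big)\longrightarrow[K,P_j]=\sum_{e\ni j}\pm A_e\qquad(\epsilon\to0).
$$

The coefficients form the oriented incidence matrix of the forest, whose rank equals the number of its edges. The limits therefore span all its matrices $A_e$.

The two stated special cases follow from $b(b-1)/(k-1)\ge b^2/k-1$ and from substitution in Eq. (12). ∎

For a single row, no limit is needed. Put $\vartheta=e^{2\pi\mathrm i/3}$, and consider the three bases

$$
|\psi_{a,j}\rangle=\frac1{\sqrt d}\Big(\vartheta^a|0\rangle+\sum_{l=1}^{d-1}e^{2\pi\mathrm ijl/d}|l\rangle\Big),\qquad a=0,1,2.
$$

Then $\sum_a\vartheta^a\langle\psi_{a,j}|H|\psi_{a,j}\rangle=\frac3d\sum_{l\ge1}e^{2\pi\mathrm ijl/d}H_{0l}$. Fourier inversion recovers $r=\sum_{l\ge1}H_{l0}|l\rangle$. The state $(|0\rangle+r/\|r\|)/\sqrt2$ has expected energy $\mathbb E\|r\|\sim\sqrt d$.

### 4.2 A principal block from second-order rotations

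Only $k$ vectors of a basis can lie in $\mathbb C^k$. To read a $k\times k$ block efficiently, the other $d-k$ vectors must also report on that block. They do so at second order in their rotation angles.

**Lemma 8** (Reading a block). *There is an absolute constant $C_0$ with the following property. If $2\le k\le d$, $2\le m\le d+1$, and $md\ge k^2+C_0d^{3/2}$, then $\mathfrak h(k)\oplus0$ is $m$-accessible in $\mathbb C^d$.*

*Proof.* Fix bases $\mathcal C_1,\dots,\mathcal C_m$ of $\mathbb C^k$ and vectors $v_{a,j}\in\mathbb C^k$, for $a\le m$ and $k<j\le d$. Define

$$
R_{a,j}=\exp\!\big[\epsilon^j(|v_{a,j}\rangle\langle j|-|j\rangle\langle v_{a,j}|)\big],
\qquad U_a=R_{a,d}\cdots R_{a,k+1}.
$$

The $a$th probe is the image under $U_a$ of $\mathcal C_a\cup\{|j\rangle:j>k\}$. As $\epsilon\to0$, its first $k$ projectors converge to those of $\mathcal C_a$.

Every $R_{a,l}$ with $l\ne j$ fixes $|j\rangle$. The rotations applied after $R_{a,j}$ equal $I+O(\epsilon^{j+1})$. Writing $v=v_{a,j}$, we obtain

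$$
U_a|j\rangle=\big(1-\tfrac12\epsilon^{2j}\|v\|^2\big)|j\rangle+\epsilon^jv+o(\epsilon^{2j}).
$$

The corresponding projector is

$$
P(v)=P_j+\epsilon^j\big(|v\rangle\langle j|+|j\rangle\langle v|\big)+\epsilon^{2j}\big(|v\rangle\langle v|-\|v\|^2P_j\big)+o(\epsilon^{2j}).
$$

Suppose that $v\perp w$ and that the list $(v_{a,j})_{a\le m}$ contains $0$, $v$, $w$, and $v+w$. Combining four bases gives

$$
\epsilon^{-2j}\big[P(v+w)-P(v)-P(w)+P(0)\big]\longrightarrow|v\rangle\langle w|+|w\rangle\langle v|. \tag{13}
$$

Let $\ell=\lfloor\sqrt{m/2}\rfloor-1$, and let $I_1,I_2\subseteq[k]$ have at most $\ell$ elements each. List all sums $v+w$ with

$$
v\in\{0\}\cup\{|p\rangle:p\in I_1\},\qquad
w\in\{0\}\cup\{|q\rangle,\ \mathrm i|q\rangle:q\in I_2\}.
$$

There are at most $(\ell+1)(2\ell+1)\le m$ of them. By Eq. (13), a single index $j>k$ supplies all off-diagonal entries in $I_1\times I_2$. Unused vectors $v_{a,j}$ are set to zero.

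Let $n$ be the largest integer with $n(n+1)/2\le d-k$, and put $b=\min(k,n\ell)$. Split the last $b$ indices of $[k]$ into at most $n$ groups of size at most $\ell$. Assign a separate $j>k$ to every unordered pair of groups, including equal pairs. This supplies the off-diagonal part of the last $b\times b$ block.

We have $n^2=2(d-k)-O(\sqrt d)$ and $\ell^2=m/2-O(\sqrt d)$, so $(n\ell)^2\ge m(d-k)-Cd^{3/2}$. If $b=n\ell$ and $C_0$ is large enough, the hypothesis gives $mk+b^2\ge k^2+2k$. The same inequality is immediate if $b=k$.

By Lemma 7, the bases $\mathcal C_a$ can approximate $E(k,b)$ to any accuracy. Choosing them first and then taking $\epsilon$ small approximates a spanning set of $\mathfrak h(k)\oplus0$. ∎

### 4.3 Extremality theorem

**Theorem 9** (Best and worst bases for exact data). *Let $d\ge2$ and $3\le m\le d+1$, and define $\alpha$ by Eq. (2).*

*(a) The optimal inferred maximum satisfies*

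$$
\left|\frac{\Lambda_0^*(d,m)}{2\sqrt d}-f(\alpha)\right|\le C\delta_d .
$$

*The upper bound also holds for any $m(d-1)+1$ real linear measurements of $H$ fixed in advance.*

*(b) Every nonredundant union $\mathcal S$ of $m$ bases, and every union $\mathcal M$ of $m$ MUBs, satisfy*

$$
\frac{\Lambda_0(\mathcal S)}{2\sqrt d}\ge\sqrt\alpha-C\delta_d,
\qquad
\left|\frac{\Lambda_0(\mathcal M)}{2\sqrt d}-\sqrt\alpha\right|\le C\delta_d .
$$

*Proof.* Part (b) follows from Proposition 1, Lemma 2, and Eq. (7).

For general linear measurements, the covariance of $\widehat H$ is a projection of rank at most $\alpha d^2$. Propositions 1 and 6, with the monotonicity of $f$, give the upper bound in (a).

For the lower bound we may assume that $d$ is large. We use the properties of $f$ and $g$ proved in Appendix A.

Suppose that $\alpha\le\alpha_*$, so that $f(\alpha)=g(\beta)$ with $\beta=1-\sqrt{1-\alpha}$. Take

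$$
b=\min\big\{d-1,\ \lceil d\sqrt{1-\alpha}\,\rceil+2\big\}.
$$

Either $b=d-1$, or $b^2\ge d^2(1-\alpha)+2d\ge d^2-md+2d$. By Lemma 7, the pattern of the first $h=d-b$ rows is accessible. Here $1\le h<d$ and $h/d\ge\beta-3/d$. Lemma 3 shows that its free edge is at least $2\sqrt d\,(g(\beta)-Cd^{-1/2})$.

Suppose that $\alpha>\alpha_*$, so that $f(\alpha)=\alpha^{1/4}$. Apply Lemma 8 with the largest admissible $k$, which satisfies $k^2/d^2=\alpha+O(d^{-1/2})$. The block has free edge at least $2\sqrt k\ge2\sqrt d\,(\alpha^{1/4}-Cd^{-1/2})$.

In both cases, Eq. (11) and Proposition 1 complete the proof. ∎

### 4.4 Scope of the theorem

Theorem 9 determines leading-order expected energies for probes fixed in advance. It does not identify exact optimizers at finite $d$, and it does not assert that MUBs are the only asymptotic minimizers. Nonredundancy cannot be dropped from part (b), since repeating a basis adds no exact information. The theorem makes no claim about overlap with the ground state or about the cost of preparing the output.

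## 5. Noisy expectation values

The small rotations in Section 4 are sensitive to noise. We control this sensitivity by building probes in a fixed dimension and then taking tensor products with MUBs.

### 5.1 Amplification by unbiased bases

**Lemma 10** (Amplification). *Let $\mathcal S_1,\dots,\mathcal S_K$ be unions of $m_0$ bases in $\mathbb C^t$, and let $\overline\Gamma$ be the average of the $\Gamma_\eta(\mathcal S_s)$. Let $p$ be a prime with $pt\le d$, and let $r\le p+1$ be a positive multiple of $K$. There is a union $\mathcal S$ of $m_0r$ bases in $\mathbb C^d$ with*

$$
\lambda(\Gamma_\eta(\mathcal S))\ge\sqrt{r(1-1/p)}\;\lambda(\overline\Gamma).
$$

*Proof.* Choose MUBs $\mathcal M_1,\dots,\mathcal M_r$ in $\mathbb C^p$. Assign labels $s(a)\in[K]$ so that each label occurs equally often. Use the product bases $\mathcal B\otimes\mathcal M_a$, for $\mathcal B$ in $\mathcal S_{s(a)}$, and complete them by a fixed basis of the remaining $d-pt$ dimensions.

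The subspaces $\mathfrak h(t)\otimes\operatorname{ran}\Pi_a^0$ are mutually orthogonal. The frame operator acts on the $a$th one as $\mathcal F_{s(a)}\otimes\mathrm{Id}$. Therefore

$$
\Gamma_\eta(\mathcal S)\succeq\Gamma':=\sum_a\Gamma_\eta(\mathcal S_{s(a)})\otimes\Pi_a^0 .
$$

Let $\mathcal E$ be compression to $\mathbb C^t\otimes\mathbb C^p$ followed by the normalized partial trace over $\mathbb C^p$. This map is positive and unital, so Choi's inequality [22] gives $\mathcal E(Z^{-1})\succeq\mathcal E(Z)^{-1}$ for $Z\succ0$. Using $\Phi_{\Pi_a^0}(I)=(1-1/p)I$, we obtain

$$
\mathcal E\big(Z^{-1}+\Phi_{\Gamma'}(Z)\big)\succeq\mathcal E(Z)^{-1}+r(1-1/p)\,\Phi_{\overline\Gamma}(\mathcal E(Z)).
$$

The map $\mathcal E$ does not increase the largest eigenvalue. Taking the infimum over $Z$ proves the claim. ∎

### 5.2 Pairs of bases on a tree

**Lemma 11** (Efficient pairs). *For every $\eta>0$ and $\gamma>0$, there are a dimension $t$ and finitely many pairs of bases in $\mathbb C^t$ whose average covariance satisfies $\lambda(\overline\Gamma)\ge2\sqrt2/\eta-\gamma$.*

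*Proof.* Fix $n\ge2$. Index the coordinates by a rooted tree of depth $n$ in which every internal vertex has $D=n(n-1)$ children. Color its edges with $n$ colors. At each internal vertex, use $n-1$ colors on $n$ downward edges each, avoiding the color of the edge to the parent. Each color class is then a vertex-disjoint union of stars with $n$ leaves.

For each color $c$ and each $\theta\in\{1,\mathrm i\}$ we define a pair of bases. Consider a star of color $c$ with center $x$. In the real span of its leaves, choose simplex vectors $v_0,\dots,v_n$ with

$$
v_j\cdot v_l=\delta_{jl}-\frac1{n+1},\qquad\sum_jv_jv_j^{\mathsf T}=I_n .
$$

The vectors $\psi_j^\pm=v_j\pm\theta(n+1)^{-1/2}|x\rangle$ form two orthonormal bases on the star. Do this for every star of color $c$, and keep the remaining coordinate vectors.

The map $A(v)=(\theta|x\rangle\langle v|+\bar\theta|v\rangle\langle x|)/\sqrt2$ is an isometry on the real span of the leaves, and

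$$
P_{\psi_j^+}-P_{\psi_j^-}=\sqrt{\frac8{n+1}}\;A(v_j).
$$

The inequality $y_+^2+y_-^2\ge\frac12(y_+-y_-)^2$ shows that the frame operator of the pair dominates $\frac4{n+1}\Pi_{c,\theta}$. Here $\Pi_{c,\theta}$ projects onto the real or imaginary parts of the entries of color $c$.

The function $y/(y+\eta^2)$ is operator monotone. Averaging Eq. (6) over the $2n$ pairs therefore gives

$$
\overline\Gamma\succeq\frac{2}{n\,(4+(n+1)\eta^2)}\,\Pi_{\mathcal T},
$$

where $\mathcal T$ is the symmetric set of tree edges.

Give each vertex at depth $l$ the weight $\rho_i=D^{-l}/(n+1)$. Every nonroot vertex has a parent of weight $D\rho_i$. Lemma 3 yields $\lambda(\Pi_{\mathcal T})\ge2\sqrt D\,n/(n+1)$. Consequently,

$$
\lambda(\overline\Gamma)\ge\frac{2n}{n+1}\sqrt{\frac{2(n-1)}{4+(n+1)\eta^2}},
$$

and the right-hand side tends to $2\sqrt2/\eta$ as $n\to\infty$. ∎

### 5.3 Optimal inference under noise

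**Theorem 12** (Noisy data). *Let $d\to\infty$ with $m=m(d)\le d+1$.*

*(a) Suppose that $m/d\to\alpha_0\in(0,1]$. For every $\gamma>0$ there is $\eta_0=\eta_0(\alpha_0,\gamma)>0$ such that, for all large $d$ and all $0\le\eta\le\eta_0$,*

$$
\left|\frac{\Lambda_\eta^*(d,m)}{2\sqrt d}-f(\alpha_0)\right|\le\gamma .
$$

*(b) Suppose that $\eta>0$ is fixed, $m/d\to0$, and $m/(\log d)^3\to\infty$. Then*

$$
\Lambda_\eta^*(d,m)=(1+o(1))\frac{2\sqrt m}{\eta},
$$

*whereas every union $\mathcal M$ of $m$ MUBs has $\Lambda_\eta(\mathcal M)=(1+o(1))\,2\sqrt{m/(1+\eta^2)}$.*

*Proof.* (a) The upper bound follows from $\Lambda_\eta\le\Lambda_0$ and Theorem 9.

For the lower bound, fix a large $t$ and put $m_0=\lceil\alpha_0t\rceil-1$. Theorem 9 provides a union $\mathcal S_1$ of $m_0$ bases in $\mathbb C^t$ with $\Lambda_0(\mathcal S_1)>2\sqrt t\,(f(\alpha_0)-\gamma/4)$. By continuity, this inequality persists at some noise level $\eta_0>0$. If $t$ was chosen large enough, Proposition 1 gives

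$$
\lambda(\Gamma_{\eta_0}(\mathcal S_1))\ge2\sqrt t\,(f(\alpha_0)-\gamma/2).
$$

Let $p$ be the largest prime not exceeding $d/t$. Then $p\sim d/t$, and $m_0(p+1)\le m$ for large $d$. Apply Lemma 10 with $K=1$ and $r=p+1$, and add arbitrary bases to reach $m$. Proposition 1 in dimension $d$ gives the lower bound at $\eta_0$, and hence at every smaller noise level.

(b) Every union of $m$ bases has $\Gamma_\eta\preceq\eta^{-2}\mathcal F$. Thus

$$
\Phi_{\Gamma_\eta}(I)\preceq\eta^{-2}\sum_\psi P_\psi^2=\frac m{\eta^2}I .
$$

The error in Proposition 1 is therefore $o(\sqrt m)$, uniformly over all unions. Lemma 2 gives the upper bound, and with Eq. (7) it gives the MUB value.

For the lower bound, fix $\gamma>0$ and take the pairs from Lemma 11, say $K$ of them in dimension $t$. Choose $p$ as above and put $r=K\lfloor m/(2K)\rfloor$. Then $r\sim m/2$, and $r\le p+1$ for large $d$ because $m=o(d)$. Lemma 10 produces at most $m$ bases with free edge at least

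$$
(1-o(1))\sqrt{m/2}\,\big(2\sqrt2/\eta-\gamma\big).
$$

Apply Proposition 1 and let $\gamma\to0$. ∎

## 6. Discussion

### 6.1 Sampling versus inference

The expected sampled maximum in [4] is the Gaussian width of the convex hull of the probe projectors. The quantity $\Lambda_0(\mathcal S)$ is the Gaussian width of the projection of the entire state space onto $V(\mathcal S)$.

Mutual unbiasedness acts on these two widths in opposite ways. It makes the sampled blocks independent, which favors a large sample maximum. It also makes $\mathbb E\widehat H^2$ a multiple of the identity. By Lemma 2, this gives the smallest free edge at a given total variance.

### 6.2 Reconstruction versus optimization

The mean squared reconstruction error is $\mathbb E\|H-\widehat H\|_{\mathrm{HS}}^2=d^2-\operatorname{Tr}\Gamma_\eta$. For exact data it is the same for all nonredundant unions, so it cannot detect the gap in Theorem 9.

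For noisy data, MUBs minimize this error when they exist. Indeed, the traceless part of $\mathcal F$ has trace $m(d-1)$ and rank at most $m(d-1)$, and $y/(y+\eta^2)$ is concave. In the range of Theorem 12(b), the best bases for reconstructing $H$ are thus strictly suboptimal for finding a low-energy state, at every fixed noise level.

## 7. Conclusion

For exact data from $3\le m\le d+1$ bases fixed in advance, the optimal expected fraction of the ground-state energy of an isotropic Gaussian Hamiltonian is $f(\alpha)+o(1)$. Rows attain this value below $\alpha_*$, and a principal block attains it above. MUBs give $\sqrt\alpha+o(1)$, the asymptotic minimum over nonredundant unions. Under fixed noise, and for $(\log d)^3\ll m\ll d$, they lose the factor $\sqrt{1+\eta^{-2}}$. The optimum when both $\eta$ and $m/d$ are fixed positive constants remains open.

## Appendix A. The profile and its transition point

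Write

$$
4g(\beta)^2=\inf_{x>0}\Big[(1-\beta)(1+x)^2+\beta\,\frac{(1+x)^2}{x}\Big].
$$

Both terms are nondecreasing for $x\ge1$, so the infimum may be restricted to $0<x\le1$. Hence $4g^2$ is nondecreasing and concave in $\beta$.

We have $g(0)=\frac12$, and the choice $x=\sqrt\beta$ gives $4g(\beta)^2\le1+7\sqrt\beta$. Concavity then implies $|g(\beta)-g(\beta')|\le C|\beta-\beta'|^{1/2}$. In particular, $f$ is continuous and nondecreasing.

For $0<\beta<1$ the bracket is strictly convex in $x$. Its minimizer solves $2(1-\beta)x^2=\beta(1-x)$ and increases from $0$ to $1$ with $\beta$. With $q=1-x+2x^2$ and $\alpha=2\beta-\beta^2$, this gives

$$
\beta=\frac{2x^2}{q},\qquad
\alpha=\frac{4x^2(1-x+x^2)}{q^2},\qquad
4g(\beta)^2=\frac{(1+x)^3}{q}.
$$

Put $w=(1+x)^2/x$, which exceeds $4$ and decreases in $x$. Then

$$
\frac{g(\beta)^4}{\alpha}-1=\frac{w^3}{64(w-3)}-1=\frac{(w-4)(w^2+4w-48)}{64(w-3)}.
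$$

The row term in Eq. (3) is therefore strictly larger exactly when $w>2\sqrt{13}-2$. The unique crossing in $(0,1)$ occurs at

$$
x_*=\sqrt{13}-2-2\sqrt{4-\sqrt{13}},\qquad
\alpha_*=\frac{4x_*^2(1-x_*+x_*^2)}{(1-x_*+2x_*^2)^2}\approx0.4714 .
$$
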